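# A short proof of selection consistency of Generalized Information Criterion for sparse logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Mielniczuk and Szymanowski (2015) that minimization of Generalized Information Criterion over models of size at most $k_n$ identifies a sparse logistic model. Underfitting and overfitting are both excluded by one upper bound on the log-likelihood, which follows from Hoeffding's inequality and calculus in one variable. No analysis of maximum likelihood estimators is needed. The assumptions on the design are unchanged, and two of the three growth conditions are weakened by a factor $k_n$.

## 1 Introduction

Suppose that $(x_{i,\cdot},y_i)$, $i=1,\ldots,n$, are independent observations, where $y_i\in\{0,1\}$ and the vectors $x_{i,\cdot}\in\mathbb R^{P+1}$ are fixed or random. These vectors form the rows of a matrix $X$ with columns $x_{\cdot,0},\ldots,x_{\cdot,P}$, the first of which consists of ones. The responses $Y=(y_1,\ldots,y_n)'$ follow the logistic model

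$$\mathscr P(y_i=1\mid x_{i,\cdot})=p(x_{i,\cdot}'\beta_0),\qquad p(t)=1/(1+e^{-t}).\tag{1}$$

A model is a set $s\subseteq\{0,\ldots,P\}$ containing $0$. We write $|s|$ for its cardinality and $\mathbb R^s$ for the space of vectors in $\mathbb R^{P+1}$ vanishing outside $s$. The true model $s_0=\{0\}\cup\{j:\beta_{0,j}\ne0\}$ and its coefficients are fixed, whereas $P=P_n\ge2$ may grow. For log-likelihood $l$ and penalty $a_n\ge0$, Generalized Information Criterion is

$$GIC(s)=-2\sup_{\beta\in\mathbb R^s}l(\beta)+a_n|s|.\tag{2}$$

Given $k_n\ge\max(|s_0|,2)$, one selects

$$\hat s_0=\arg\min_{s\in\mathscr M}GIC(s),\qquad\mathscr M=\{s:|s|\le k_n\}.\tag{3}$$

Whether the intercept is counted in $|s|$ is immaterial, as this only shifts GIC by $a_n$ and $k_n$ by one.

The choice $a_n=\log n+2\gamma\log P_n$ gives Extended BIC (EBIC), introduced by Chen and Chen [2] and studied for generalized linear models in [3]. Mielniczuk and Szymanowski [10] proved that $\mathscr P(\hat s_0=s_0)\to1$ under design conditions $C1$ and $C2$, recalled below, provided that

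$$k_n^2\log P_n=o(n),\qquad k_n\log P_n=o(a_n),\qquad a_n=o(n).\tag{4}$$

They apply a tail inequality for quadratic forms in each of about $P_n^{k_n}$ models and deduce existence and a uniform rate of convergence of maximum likelihood (ML) estimators. They then expand the likelihood equations, compare inverse Hessians and apply the tail inequality again.

Related results have been proved in several ways. Luo and Chen [8] also pass through a uniform rate for ML estimators, and Barber and Drton [1] build on their work. Both papers assume bounded predictors. Kubkowski and Mielniczuk [7] use symmetrization and contraction inequalities to compare $s_0$ with its subsets and supersets when predictors are subgaussian and $k_n\log P_n=o(n)$. We refer to [4] for penalties only slightly larger than $\log P_n$ and to [6] for general losses with a quadratic lower bound.

The work closest to ours is that of Mendes and Pinto [9], who apply to GIC the scheme of [11], in which local curvature of a convex loss is paired with a bound on its gradient. Their Theorem 1 requires, in the present setting, that $k_na_n=O(n)$. This does not follow from (4), as is seen from $P_n=n$, $k_n\sim n^{1/4}$ and $a_n=n^{7/8}$. Moreover, to check their hypotheses one already needs the score and curvature bounds used below, and from those bounds we finish with a single integration.

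The main simplification in comparison to [10] is that we bound the likelihood at every sparse parameter, so we never have to locate its maximum. The bound is proportional to the size of the model at hand and can be compared directly with the penalty. ML estimators, inverse matrices, tail bounds for quadratic forms and sums over models all drop out, and no empirical process theory replaces them. The ingredients themselves are known. The coordinatewise score bound appears in [8], [9] and [11], and concavity is used to leave a neighborhood of $\beta_0$ in [7], [8], [10] and [11]. Our contribution is the reduction of the whole theorem to inequality (7).

## 2 Main results

The conditional log-likelihood in model (1) is

$$l(\beta)=\sum_{i=1}^n\{y_ix_{i,\cdot}'\beta-\log(1+e^{x_{i,\cdot}'\beta})\}.\tag{6}$$

Its gradient at $\beta_0$ is $S=X'(Y-E(Y|X))$. Its negative Hessian

$$H_n(\beta)=\sum_{i=1}^np(x_{i,\cdot}'\beta)(1-p(x_{i,\cdot}'\beta))\,x_{i,\cdot}x_{i,\cdot}'$$

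does not involve $Y$ and is nonnegative definite, so $l$ is concave. We prove consistency with (4) relaxed to

$$k_n\log P_n=o(n),\qquad\log P_n=o(a_n),\qquad a_n=o(n).\tag{5}$$

The only external result needed is Hoeffding's inequality ([5], Theorem 2).

**Lemma 1.** *If $Y$ has independent coordinates with values in $\{0,1\}$ and $w$ is a fixed vector with $\|w\|^2\le B$, then for $t>0$*

$$\mathscr P(|w'(Y-EY)|\ge t)\le2e^{-2t^2/B}.$$

Split $\mathscr M$ into $A_0=\{s\in\mathscr M:s_0\subseteq s\}$ and $A_1=\mathscr M\setminus A_0$, and put $\tilde s=s\cup s_0$. The conditions of [10], written in terms of quadratic forms, are as follows.

$C1$: For each $\eta>0$ there are constants $0<C_1,C_2<\infty$ such that for every $n$, with probability at least $1-\eta$,

$$v'H_n(\beta_0)v\ge C_1n\|v\|^2\quad\text{and}\quad\|Xv\|^2\le C_2n\|v\|^2$$

for all $s\in\mathscr M$ and $v\in\mathbb R^{\tilde s}$.

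$C2$: For each $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to 1,

$$(1-\varepsilon)\,v'H_n(\beta_0)v\le v'H_n(\beta)v\le(1+\varepsilon)\,v'H_n(\beta_0)v$$

for all $s\in\mathscr M$ and $v,\beta\in\mathbb R^{\tilde s}$ with $\|\beta-\beta_0\|\le\delta$.

*Remark 1.* In [10] condition $C1$ is indexed by $s\in A_1$. This yields the same sets $\tilde s$, because $s\in A_0$ equals $(s\setminus\{j\})\cup s_0$ for any $j\in s_0\setminus\{0\}$. If $s_0=\{0\}$, then $A_1$ is empty and the form above is the one used in the proofs of [10]. For deterministic $X$ the conditions reduce to $C1'$ and $C2'$ of [10], so that case needs no separate argument.

**Theorem 1.** *Assume $C1$, $C2$ and $k_n\log P_n=o(n)$. For each $\eta>0$ there are constants $K,c,\delta>0$ such that for large $n$, with probability at least $1-3\eta$,*

$$l(\beta)-l(\beta_0)\le K|\tilde s|\log P_n-cn\min(\|\beta-\beta_0\|,\delta)^2\tag{7}$$

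*for all $s\in\mathscr M$ and all $\beta\in\mathbb R^s$.*

*Proof.* Take $C_1,C_2$ from $C1$, and $\delta$ from $C2$ with $\varepsilon=1/2$. The intersection $\mathscr A_n$ of the two corresponding events depends only on $X$ and has probability at least $1-2\eta$ for large $n$. On $\mathscr A_n$ every column satisfies $\|x_{\cdot,j}\|^2\le C_2n$. Lemma 1, applied conditionally on $X$ to each column, gives

$$\mathscr P\big(\mathscr A_n\cap\{\max_jS_j^2>Mn\log P_n\}\big)\le2(P_n+1)P_n^{-2M/C_2}\le\eta$$

for a sufficiently large constant $M$. From now on suppose that $\mathscr A_n$ occurs and that $\max_jS_j^2\le Mn\log P_n$.

Write $\beta=\beta_0+\rho u$, where $\rho\ge0$ and $u\in\mathbb R^{\tilde s}$ is a unit vector, and let $g(t)=l(\beta_0+tu)-l(\beta_0)$. By Schwarz inequality and the definition of $\mathscr A_n$,

$$g'(0)=u'S\le b:=\sqrt{M|\tilde s|\,n\log P_n},\qquad -g''(t)\ge h:=C_1n/2\quad(0\le t\le\delta).$$

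Hence $g'(t)\le b-ht$ on $[0,\delta]$. As $|\tilde s|\le2k_n$, we have $b=o(n)$ uniformly in $s$, so $g'(\delta)\le0$ for large $n$. Being concave, $g$ does not increase beyond $\delta$. Thus, with $m=\min(\rho,\delta)$,

$$g(\rho)\le g(m)\le bm-\frac{hm^2}{2}\le\frac{b^2}{h}-\frac{hm^2}{4}.\tag{8}$$

This is (7) with $K=2M/C_1$ and $c=C_1/8$. $\square$

Both parts of the consistency theorem now follow by inserting (7) in the inequality

$$GIC(s)-GIC(s_0)\ge a_n(|s|-|s_0|)-2\sup_{\beta\in\mathbb R^s}\{l(\beta)-l(\beta_0)\},\tag{9}$$

which holds because $\beta_0\in\mathbb R^{s_0}$. Since $\eta$ is arbitrary, it suffices to argue on the event of Theorem 1.

**Theorem 2.** *If $C1$ and $C2$ hold, $k_n\log P_n=o(n)$ and $a_n=o(n)$, then*

$$\mathscr P\big(\min_{s\in A_1}GIC(s)\le GIC(s_0)\big)\to0.\tag{10}$$

*Proof.* A model $s\in A_1$ omits a nonzero coefficient, so $\|\beta-\beta_0\|\ge\beta_{min}:=\min_{j\in s_0\setminus\{0\}}|\beta_{0,j}|>0$ for all $\beta\in\mathbb R^s$. By (7), the right side of (9) is at least

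$$2cn\min(\beta_{min},\delta)^2-4Kk_n\log P_n-a_n|s_0|,$$

which is positive for large $n$. $\square$

**Theorem 3.** *If $C1$ and $C2$ hold, $k_n\log P_n=o(n)$ and $\log P_n=o(a_n)$, then*

$$\mathscr P\big(\min_{s\in A_0,\,s\ne s_0}GIC(s)\le GIC(s_0)\big)\to0.\tag{11}$$

*Proof.* Let $s\in A_0$ and $d=|s|-|s_0|\ge1$. Then $|\tilde s|=|s_0|+d\le(|s_0|+1)d$. By (7), the right side of (9) is at least

$$d\,\{a_n-2K(|s_0|+1)\log P_n\},$$

which is positive for large $n$. $\square$

These statements contain Theorems 2 and 3 of [10], respectively. Together they give $\mathscr P(\hat s_0=s_0)\to1$ under (5), and hence under (4). This completes the proof of the main theorem. What follows concerns two side results of [10] and is not used above.

*Remark 2.* The rate for ML estimators, an intermediate step in [10], is here a consequence of (7). Let $s\in A_0$. On the event of Theorem 1, every point of the nonempty closed set $\{\beta\in\mathbb R^s:l(\beta)\ge l(\beta_0)\}$ satisfies

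$$\min(\|\beta-\beta_0\|,\delta)^2\le Kk_n\log P_n/(cn),$$

and the right side is less than $\delta^2$ for large $n$. The set is therefore compact, the ML estimator $\hat\beta(s)$ exists, and

$$\max_{s\in A_0}\|\hat\beta(s)-\beta_0\|=O_P\big(\sqrt{k_n\log P_n/n}\big).$$

This improves Lemma 2 of [10] by a factor $\sqrt{k_n}$.

*Remark 3.* EBIC is treated in [10] for constant $k_n$, $n=o(P_n)$ and sufficiently large $\gamma$. In fact, *if $C1$ and $C2$ hold, $k_n\log P_n=o(n)$ and $P_n\to\infty$, then (11) holds whenever $\liminf a_n/\log P_n>2$.* In view of Theorem 2, EBIC is then consistent for

$$\gamma>1-\liminf_{n\to\infty}\frac{\log n}{2\log P_n}.$$

This is the asymptotic form of the threshold of [3], which is regarded as a conjecture in [10] and was obtained for bounded predictors in [1] and [8]. To prove the claim we keep the argument for (8) and sharpen the bound on $g'(0)$ by an exponential moment and a net, in the manner of [1].

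Choose $\varepsilon\in(0,1)$ with $2(1+\varepsilon)^2/(1-\varepsilon)^3<\liminf a_n/\log P_n$, and take the corresponding $\delta$ from $C2$. Condition on a design for which the inequalities in $C1$ and $C2$ hold. Such designs have probability at least $1-2\eta$ for large $n$. For $s\in A_0$ with $d=|s|-|s_0|\ge1$ put

$$z=\sqrt{2d\log P_n},\qquad T=\delta\sqrt{C_1n},\qquad U_s=\{u\in\mathbb R^s:u'H_n(\beta_0)u=1\},$$

so that $z=o(T)$ uniformly in $s$.

For $u\in U_s$ we have $\|Tu\|\le\delta$, so $g(t)=l(\beta_0+tu)-l(\beta_0)$ satisfies $|g''+1|\le\varepsilon$ on $[0,T]$. In particular $g(z)\ge zu'S-(1+\varepsilon)z^2/2$ for large $n$. The likelihood ratio $e^{g(z)}$ has conditional mean one, and Markov's inequality gives

$$\mathscr P\big(u'S>(1+\varepsilon)z\mid X\big)\le e^{-(1+\varepsilon)z^2/2}=P_n^{-(1+\varepsilon)d}.$$

The set $U_s$ is the unit sphere of a Euclidean norm in dimension $|s|$, so it has an $\varepsilon$-net in that norm with at most $(3/\varepsilon)^{|s|}$ points ([12], Corollary 4.2.13). Approximating the maximizer of $u'S$ on $U_s$ by a point of the net shows that the maximum over the net is at least $(1-\varepsilon)\max_{U_s}u'S$. There are at most $P_n^d$ models with a given $d$. Hence, outside an event of conditional probability at most

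$$\sum_{d\ge1}(3/\varepsilon)^{|s_0|+d}P_n^{-\varepsilon d}\to0,$$

we have $g'(0)\le b:=(1+\varepsilon)z/(1-\varepsilon)$ for all such $s$ and all $u\in U_s$.

As $b=o(T)$, the first two inequalities in (8) apply with $h=1-\varepsilon$ and with $T$ in place of $\delta$. Maximizing over $m$, we obtain for large $n$

$$2\sup_{\beta\in\mathbb R^s}\{l(\beta)-l(\beta_0)\}\le\frac{b^2}{1-\varepsilon}=\frac{2(1+\varepsilon)^2}{(1-\varepsilon)^3}\,d\log P_n<a_nd.$$

Now (11) follows from (9).

## References

1. Barber RF and Drton M (2015) High-dimensional Ising model selection with Bayesian information criteria. Electron J Statist, 9:567-607
2. Chen J and Chen Z (2008) Extended Bayesian information criteria for model selection with large model spaces. Biometrika, 95:759-771
3. Chen J and Chen Z (2012) Extended BIC for small-n-large-P sparse GLM. Statist Sinica, 22:555-574
4. Fan Y and Tang CY (2013) Tuning parameter selection in high dimensional penalized likelihood. J R Statist Soc B, 75:531-552
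5. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Statist Assoc, 58:13-30
6. Kim Y and Jeon JJ (2016) Consistent model selection criteria for quadratically supported risks. Ann Statist, 44:2467-2496
7. Kubkowski M and Mielniczuk J (2019) Selection consistency of Lasso-based procedures for misspecified high-dimensional binary model and random regressors. arXiv:1906.04175
8. Luo S and Chen Z (2011) Selection consistency of EBIC for GLIM with non-canonical links and diverging number of parameters. arXiv:1112.2815
9. Mendes EF and Pinto GJP (2023) Generalized information criteria for structured sparse models. arXiv:2309.01764
10. Mielniczuk J and Szymanowski H (2015) Selection consistency of Generalized Information Criterion for sparse logistic model. In: Stochastic Models, Statistics and Their Applications. Springer
11. Negahban S, Ravikumar P, Wainwright M and Yu B (2012) A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. Statist Sci, 27:538-557
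12. Vershynin R (2018) High-Dimensional Probability. Cambridge University Press
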